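\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hatt}{\widehat{t}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{P}{\longrightarrow}}

\title{Limit distributions of empirical Orlicz norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

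\begin{abstract}
Necessary and sufficient conditions are given for the central limit theorem for the empirical Orlicz norm, for every Orlicz function and every rate of convergence.
For the exponential Orlicz norms, including the sub-Gaussian norm, all limit distributions are determined.
A nondegenerate limit exists, under some centering and scaling, if and only if the transformed observations lie in a stable domain of attraction.
The classification contains a new regime with a $1$-stable limit and a dominant bias, which occurs for inverse Gaussian data at rate $\log(n)^2/\log\log(n)$.
Finally, every estimator of an Orlicz norm is shown to be arbitrarily slow for some fixed distribution, which confirms a conjecture of Mies.
\end{abstract}

\section{Motivation}

Let $\psi:[0,\infty)\to[0,\infty)$ be an Orlicz function, that is, convex, nondecreasing and unbounded with $\psi(0)=0$.
The Orlicz norm of a random variable $X$, and its empirical version based on iid copies $X_1,\ldots,X_n$, are
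\[
 \sigma_\psi=\|X\|_\psi=\inf\Big\{\sigma>0\,\Big|\,\E\psi\big(\tfrac{|X|}{\sigma}\big)\le1\Big\},
 \qquad
 \hs_n=\inf\Big\{\sigma>0\,\Big|\,\frac1n\sum_{i=1}^n\psi\big(\tfrac{|X_i|}{\sigma}\big)\le1\Big\}.
\]
Of particular interest are the functions $\psi_\alpha(x)=\exp(x^\alpha)-1$, $\alpha\ge1$, which give the sub-exponential norm for $\alpha=1$ and the sub-Gaussian norm for $\alpha=2$ \citep{Vershynin}.
We assume $0<\sigma_\psi<\infty$ throughout, and write
\[
 Y=\psi\big(|X|/\sigma_\psi\big).
\]
Monotone convergence gives $\E Y\le1$, and the inequality can be strict.

The estimator $\hs_n$ was proposed by \citet{Mies}, who proves that $\hs_n\to\sigma_\psi$ almost surely, and that $\sqrt n(\hs_n-\sigma_\psi)$ is asymptotically normal if
\begin{equation}\label{eq:Mies}
 \psi\in C^1,\qquad \E Y^2<\infty,\qquad \E|X|\psi'(|X|/\sigma)<\infty\ \text{ for some }\sigma<\sigma_\psi.
\end{equation}
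The same paper finds slower rates and stable limits for particular distributions.
All these limit theorems rest on a Taylor expansion which needs $\E\psi(|X|/\sigma)$ to be finite for some $\sigma<\sigma_\psi$, and they come without a converse.
Among related results, \citet{Liu} obtain minimax bounds and sufficient conditions for asymptotic normality for a different functional, the sub-Gaussian variance proxy.
\citet{Ferger} characterizes the attraction of convex M-estimators to Smirnov's limit laws, a family which contains no heavy-tailed distributions.
Stable limits for sums of random exponentials are derived by \citet{BBM} under regularity assumptions on the tail.

In this note, we determine exactly when the central limit theorem holds, with no assumptions on $\psi$ or on the rate (Theorem~\ref{thm:CLT}).
For $\psi=\psi_\alpha$ we go further and find all possible limit distributions together with their domains of attraction, allowing for arbitrary centering (Theorem~\ref{thm:stable}).
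The difficulty is that $\hs_n$ need not behave like a sample mean: it may be governed by the sample maximum.
We show that this cannot happen if there is a nondegenerate limit.

\section{Central limit theorem}

We write $Y\in\D_2$ if $Y$ is not constant and $y\mapsto\E[Y^2\one(Y\le y)]$ is slowly varying.
For $\beta<2$, we write $Y\in\D_\beta$ if $P(Y>y)$ is regularly varying with index $-\beta$.
For nonnegative variables, these are exactly the domains of attraction of the stable laws \citep[XVII.5]{Feller}, and $\E Y\le 1$ forces $\beta\ge1$.
If $Y\in\D_2$, then $\E Y^p<\infty$ for all $p<2$, and there are constants $a_n=n^{1/2+o(1)}$ with $a_n^2\sim n\Var(Y\wedge a_n)$ such that
\begin{equation}\label{eq:DAN}
 Z_n=\frac1{a_n}\sum_{i=1}^n(Y_i-\E Y)\dto\mathcal N(0,1),
 \qquad nP(Y>\epsilon a_n)\to0\quad\text{for all }\epsilon>0.
\end{equation}
Let $Y(h)=\psi\big((1+h)|X|/\sigma_\psi\big)$ for $h>-1$.

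\begin{theorem}[Central limit theorem]\label{thm:CLT}
Let $\psi$ be any Orlicz function and $r_n\to\infty$. Then
\begin{equation}\label{eq:CLT}
 r_n\big(\hs_n/\sigma_\psi-1\big)\dto\mathcal N(0,1)
\end{equation}
if and only if (i) $\E Y=1$ and $Y\in\D_2$, and (ii) for every $u\in\R$,
\[
 n\,\E\Big[\frac{|Y(u/r_n)-Y|}{a_n}\wedge1\Big]\longrightarrow|u|.
\]
\end{theorem}

Because of the truncation, (ii) can hold even if $\E Y(h)=\infty$ for all $h>0$.
It simplifies under a weak growth condition, which is met by $x^q$, by $\psi_\alpha$, and by iterated exponentials.
Denote the one-sided derivatives of $\psi$ by $\psi'_\pm$.

\begin{corollary}\label{cor:tame}
Suppose that $x\psi'_+(x)=O(\psi(x)^p)$ as $x\to\infty$, for some $p<2$.
Then \eqref{eq:CLT} holds for some $r_n$ if and only if $\E Y=1$, $Y\in\D_2$, and $|X|/\sigma_\psi$ has no atom at a point $x>0$ where $\psi$ is not differentiable.
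In this case,
\[
 r_n\sim\frac{nD}{a_n},\qquad D=\E\Big[\tfrac{|X|}{\sigma_\psi}\psi'_+\big(\tfrac{|X|}{\sigma_\psi}\big)\Big]\in[1,\infty),
\]
and $r_n$ is of order $\sqrt n$ if and only if $\E Y^2<\infty$.
\end{corollary}

For $\psi=\psi_\alpha$, a finite moment of $Y$ of order larger than one makes $\sigma\mapsto\E\psi(|X|/\sigma)$ continuous at $\sigma_\psi$, so that $\E Y=1$.
Asymptotic normality is then equivalent to $Y\in\D_2$ alone.
For instance, $\psi_1$ and $X\sim\mathrm{Exp}(1)$ give $\sigma_\psi=D=2$ and $\Var(Y\wedge y)\sim2\log y$.
Hence $a_n^2\sim n\log n$ and $\sqrt{n/\log n}\,(\hs_n-2)\dto\mathcal N(0,1)$.
This rate appears in \citet[Prop.~3.2]{Mies}, where the variance is stated as $\frac12$.

The next two examples show that the last condition in \eqref{eq:Mies} is not necessary, and that it cannot simply be weakened to $\sigma=\sigma_\psi$.

\begin{example}[Double exponential growth]
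Let $\psi(x)=\exp(e^x-1)-1$ and $X=\psi^{-1}(Y)$, where $Y\ge0$ has mean one and $P(Y>y)\sim cy^{-3}$.
For $\sigma<1=\sigma_\psi$ we have $\psi(x/\sigma)/\psi(x)^3\to\infty$, and thus $\E\psi(X/\sigma)=\infty$.
As $x\psi'(x)\ge\psi(x)$, condition \eqref{eq:Mies} fails.
Corollary~\ref{cor:tame} still yields a normal limit at rate $\sqrt n$.
\end{example}

\begin{example}[Irregular growth]
Start from $\psi(x)=2x^2$ on $[0,2]$.
Once $\psi$ is defined on $[0,k]$, $k\ge2$, choose $p_k>0$ with $p_k[\psi(k)^2+k\psi'(k)]\le2^{-k}$ and put $n_k=\lceil k/p_k\rceil$.
Extend $\psi$ to a convex $C^1$ function on $[0,k+1]$ with $\psi(k+k/n_k)>n_k$.
Let $P(X=k)=p_k$, and distribute the remaining mass on $\{0,1\}$ so that $\E\psi(X)=1$.
Then $\sigma_\psi=1$, $\E Y^2<\infty$ and $D<\infty$.
However, a sample of size $n_k$ contains the value $k$ with probability at least $1-e^{-k}$, and then $\hs_{n_k}>1-1/n_k$.
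Thus \eqref{eq:CLT} fails at rate $\sqrt n$.
\end{example}

\section{Stable limit theorem}

We now specialize to the exponential Orlicz norms and admit any centering and any limit.
For $\beta\in[1,2)$, let $\Gamma_\beta$ be the right-skewed $\beta$-stable variable with
\[
 \E e^{\ii\lambda\Gamma_\beta}=\exp\Big(\int_0^\infty\big(e^{\ii\lambda y}-1-\ii\lambda(y\wedge1)\big)\beta y^{-\beta-1}\,dy\Big).
\]

\begin{theorem}[All limit distributions]\label{thm:stable}
Let $\psi=\psi_\alpha$ for some $\alpha\ge1$.
There exist $r_n>0$ and $c_n\in\R$ such that $r_n(\hs_n-c_n)$ has a nondegenerate weak limit if and only if $Y\in\D_\beta$ for some $\beta\in[1,2]$.
For $\beta=2$, the limit is normal.
For $\beta<2$, let $Q_n$ be the $(1-\frac1n)$-quantile of $|X|$, and
\begin{equation}\label{eq:norming}
 c_n=\big\||X|\wedge Q_n\big\|_\psi,\qquad
 r_n=\frac{n}{\psi(Q_n/c_n)}\,\E\Big[\tfrac{|X|\wedge Q_n}{c_n}\,\psi'\Big(\tfrac{|X|\wedge Q_n}{c_n}\Big)\Big].
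\end{equation}
Then
\[
 r_n\big(\hs_n/c_n-1\big)\dto\Gamma_\beta.
\]
Centering at $\sigma_\psi$ is possible if and only if $\beta>1$.
For $\beta=1$, the constants \eqref{eq:norming} satisfy $r_n(\sigma_\psi-c_n)\to\infty$.
\end{theorem}

Up to location and scale, the normal law and the laws of $\Gamma_\beta$ are therefore the only limits.
For $\beta>1$, the existence of a limit follows from the expansion of \citet{Mies}.
The main new assertions are the converse and the case $\beta=1$.
In the latter case $\E\psi(|X|/\sigma)=\infty$ for all $\sigma<\sigma_\psi$, and both $\E Y<1$ and $D=\infty$ are possible.
This already happens in a classical parametric family.

\begin{example}[Inverse Gaussian distribution]
Let $X$ have the density $\sqrt{\lambda/(2\pi x^3)}\exp(-\lambda(x-\mu)^2/(2\mu^2x))$ on $(0,\infty)$.
Then $\E e^{tX}$ is finite exactly for $t\le\lambda/(2\mu^2)$, and equals $e^{\lambda/\mu}$ at the endpoint.
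If $\lambda/\mu<\log2$, it follows that $\sigma_{\psi_1}=2\mu^2/\lambda$ and $\E Y<1$.
Moreover, $P(Y>y)\sim cy^{-1}\log(y)^{-3/2}$, so that $Y\in\D_1$.
\end{example}

\begin{proposition}\label{prop:IG}
Let $X$ be inverse Gaussian with $\lambda/\mu<\log2$, and $\psi=\psi_1$. With $c_n$ as in \eqref{eq:norming},
\[
 \frac{\log n}{\log\log n}\Big(\frac{\hs_n}{\sigma_{\psi_1}}-1\Big)\pto-\frac12,
 \qquad
 \frac{2\log(n)^2}{\log\log n}\Big(\frac{\hs_n}{c_n}-1\Big)\dto\Gamma_1.
\]
\end{proposition}

Convergence can be slower still.
For $\psi_\alpha$ with $\alpha\in[1,2]$, \citet[Thm.~3.5]{Mies} shows that every polynomial rate fails for some fixed distribution, and conjectures that slower rates fail as well.
Theorem~3.6 of that paper concerns general rates and estimators, but lets the distribution change with $n$.
The conjecture holds for all Orlicz functions and all estimators.
The construction follows the pattern of classical slow-rate theorems, see e.g.\ \citet{Devroye}.

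\begin{theorem}[Arbitrarily slow convergence]\label{thm:slow}
Let $\psi$ be any Orlicz function, $\widetilde\sigma_n=\widetilde\sigma_n(X_1,\ldots,X_n)$ any sequence of estimators, and $0<\epsilon_n\to0$.
There is a real random variable $X$ with $0<\|X\|_\psi\le1$ such that
\[
 \limsup_{n\to\infty}\frac{\big|\widetilde\sigma_n-\|X\|_\psi\big|}{\epsilon_n}=\infty\qquad\text{almost surely.}
\]
\end{theorem}

\section*{Proofs}

Except in the proof of Theorem~\ref{thm:slow}, we replace $X$ by $|X|/\sigma_\psi$, so that $X\ge0$ and $\sigma_\psi=1$.
Both main proofs use the following lemma, which also applies along subsequences.
Part (b) is an array version of a known criterion for relative stability \citep{OBrien}.

\begin{lemma}[Nonnegative arrays]\label{lem:array}
For each $n$, let $\xi_{n,1},\ldots,\xi_{n,n}\ge0$ be iid with sum $\Sigma_n$ and maximum $\xi_n^*$, and let $m_n=n\E(\xi_{n,1}\wedge1)$.
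\begin{itemize}
\item[(a)] If $\xi_n^*\pto0$, then $\Sigma_n=m_n+o_P(1+m_n)$.
\item[(b)] If $P(\Sigma_n>0)\to1$ and $\xi^*_n/\Sigma_n\pto0$, then $\Sigma_n/b_n\pto1$ for some constants $b_n>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\xi=\xi_{n,1}$, and recall that $\xi_n^*\pto0$ if and only if $nP(\xi>\epsilon)\to0$ for all $\epsilon>0$.

(a) With probability tending to one, $\Sigma_n=\sum_i(\xi_{n,i}\wedge1)$. This sum has mean $m_n$ and variance at most $\epsilon m_n+nP(\xi>\epsilon)$.

(b) Since $nP(\xi>0)\to\infty$, we can rescale the rows so that $m_n=1$.
Fix $\epsilon\in(0,1)$ and let $\pi_n=nP(\xi>\epsilon)\le1/\epsilon$.
Exactly one term exceeds $\epsilon$ with probability $\pi_n(1-\pi_n/n)^{n-1}$.
Given this event, each of the other terms has mean $\E(\xi\mid\xi\le\epsilon)\le\E(\xi\wedge1)=1/n$.
Their sum is thus at most $2$ with conditional probability at least $\frac12$, and then $\xi_n^*/\Sigma_n\ge\epsilon/(2+\epsilon)$.
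Hence $\pi_n\to0$, and (a) applies.
\end{proof}

\subsection*{Proof: Central limit theorem (Theorem \ref{thm:CLT} and Corollary \ref{cor:tame})}

The necessity of (i) is read off from the sign of the estimation error.
For this we use a fact about Spitzer's condition which goes back to \citet{Emery} and \citet{Doney}.
We include a short proof of the case needed here.

\begin{lemma}\label{lem:Spitzer}
Let $Y\ge0$, $\E Y\le1$ and $S_n=\sum_{i=1}^n(Y_i-1)$. If $P(S_n<0)\to\frac12$, then $\E Y=1$ and $Y\in\D_2$.
\end{lemma}

\begin{proof}
The law of large numbers excludes $\E Y<1$, and clearly $Y$ is not constant.
Hence $T=\inf\{n:S_n<0\}$ is almost surely finite, and $H=-S_T\in(0,1]$.
The Sparre Andersen identity \citep[XII.7]{Feller} states that
\[
 \Lambda(s):=1-\E e^{-sT}=\exp\Big(-\sum_{n\ge1}\frac{e^{-sn}}{n}P(S_n<0)\Big),\qquad s>0.
\]
For $c>0$, the weights $(e^{-sn}-e^{-csn})/n$ have a common sign. As $s\downarrow0$, each tends to zero and their sum tends to $\log c$.
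Therefore $\Lambda(cs)/\Lambda(s)\to\sqrt c$.

For $\lambda>0$, let $\kappa(\lambda)=\log\E e^{-\lambda(Y-1)}>0$.
The martingale $e^{-\lambda S_n-n\kappa(\lambda)}$ is bounded by $e^\lambda$ up to time $T$, so that $\E e^{\lambda H-\kappa(\lambda)T}=1$.
By dominated convergence,
\[
 \Lambda(\kappa(\lambda))=\E\big[(e^{\lambda H}-1)e^{-\kappa(\lambda)T}\big]\sim\lambda\,\E H,\qquad\lambda\downarrow0.
\]
As $\Lambda$ is increasing, we obtain $\kappa(c\lambda)/\kappa(\lambda)\to c^2$.
Choosing $a_n$ with $n\kappa(1/a_n)=\frac12$ gives $\E e^{-\lambda S_n/a_n}\to e^{\lambda^2/2}$ for all $\lambda>0$.
After tilting the law of $S_n/a_n$ by $e^{-x}$, the moment generating functions converge near zero to that of $\mathcal N(-1,1)$.
Undoing the tilt shows that the law of $S_n/a_n$ converges vaguely, and hence weakly, to $\mathcal N(0,1)$. Thus $Y\in\D_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CLT}]
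By continuity and convexity of $\psi$, we have $\hs_n<1/t$ if and only if $\sum_i\psi(tX_i)<n$.
Hence \eqref{eq:CLT} is equivalent to
\begin{equation}\label{eq:switch}
 P\Big(\sum_{i=1}^n\big[Y_i(u/r_n)-1\big]<0\Big)\to\Phi(-u)\qquad\text{for all }u\in\R,
\end{equation}
where $\Phi$ is the standard normal distribution function.
By Lemma~\ref{lem:Spitzer} and \eqref{eq:DAN}, the case $u=0$ is equivalent to (i), which we assume from now on.
Fix $u>0$ and set
\[
 \Delta_i^\pm=\frac{|Y_i(\pm u/r_n)-Y_i|}{a_n},\qquad A_n^\pm=\sum_{i=1}^n\Delta_i^\pm,\qquad m_n^\pm=n\E(\Delta_1^\pm\wedge1).
\]
We have to show that the pair of conditions
\begin{equation}\label{eq:pair}
 P(Z_n<A_n^-)\to\Phi(u),\qquad P(Z_n+A_n^+<0)\to\Phi(-u)
\end{equation}
holds if and only if $m_n^-\to u$ and $m_n^+\to u$.

Since $\Delta_i^-\le Y_i/a_n$, \eqref{eq:DAN} gives $\max_i\Delta_i^-\pto0$.
Lemma~\ref{lem:array}(a) yields $A_n^-=m_n^-+o_P(1+m_n^-)$, and thus $P(Z_n<A_n^-)=\Phi(m_n^-)+o(1)$.
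The first half of \eqref{eq:pair} is therefore equivalent to $m_n^-\to u$.
Assume this as well, so that $A_n^-\pto u$.
By convexity, $\Delta_i^+\ge\Delta_i^-$.

If $m_n^+\to u$, then the sum of the nonnegative terms $(\Delta_i^+\wedge1)-(\Delta_i^-\wedge1)$ tends to zero in mean.
It follows that $\max_i\Delta_i^+\pto0$ and $A_n^+\pto u$, which gives the second half of \eqref{eq:pair}.

If $m_n^+\not\to u$, then $m_n^+-m_n^-\ge c>0$ along a subsequence. Put
\[
 v_i=\frac{c}{m_n^+-m_n^-}\big[(\Delta_i^+\wedge1)-(\Delta_i^-\wedge1)\big]\in[0,1],\qquad R_n=\sum_{i=1}^nv_i\le A_n^+-A_n^-.
\]
The sum $R_n$ has mean $c$ and variance at most $c$. Along a further subsequence, $R_n\dto R\ge0$ with $\E R=c$.
With $\zeta=(Y_1-1)/a_n$,
\[
 \big|\E e^{\ii\lambda Z_n+\ii\mu R_n}-\E e^{\ii\lambda Z_n}\,\E e^{\ii\mu R_n}\big|
 \le|\mu|\Big(n\E\big[|e^{\ii\lambda\zeta}-1|\,v_1\big]+c\,\E|e^{\ii\lambda\zeta}-1|\Big).
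\]
This tends to zero, because $\zeta\pto0$ and the first term in the bracket is at most $|\lambda|\epsilon c+2nP(|\zeta|>\epsilon)$ for any $\epsilon>0$.
Thus $Z_n$ and $R_n$ are asymptotically independent, and along the subsequence
\[
 \limsup P(Z_n+A_n^+<0)\le\E\Phi(-u-R)<\Phi(-u).
\]
The second half of \eqref{eq:pair} fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tame}]
We may assume (i) and $p\in(1,2)$.
There is a constant $C$ with $x\psi'_+(x)\le C(1+\psi(x))^p$ for all $x\ge0$.
Hence $D_\pm=\E X\psi'_\pm(X)$ is finite, and $D_\pm\ge\E Y=1$.
Moreover, $s\mapsto(1+\psi(e^sx))^{1-p}$ is Lipschitz with constant $C$, for every $x$.

Let $h=\pm ca_n/n$ for a fixed $c>0$. Since $a_n^p/n\to0$, we have $|h|=o(a_n^{1-p})$.
On the event $\{Y\le a_n\}$, the Lipschitz bound gives $1+Y(|h|)\le2(1+Y)$ for large $n$, and consequently $|Y(h)-Y|/|h|\le C'(1+Y)^p$.
Dominated convergence and $nP(Y>a_n)\to0$ yield
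\[
 n\,\E\Big[\frac{|Y(\pm ca_n/n)-Y|}{a_n}\wedge1\Big]\longrightarrow cD_\pm.
\]
The left side is monotone in $c$, so (ii) holds if and only if $r_n\sim nD_+/a_n$ and $r_n\sim nD_-/a_n$.
This is possible if and only if $D_+=D_-$, which is the condition on the atoms.
The last claim follows from $a_n^2/n\to\Var(Y)\in(0,\infty]$.
\end{proof}

\subsection*{Proof: Stable limits, sufficiency (Theorem \ref{thm:stable})}

For $\psi=\psi_\alpha$ we use the notation
\[
 W=X^\alpha,\qquad\Fb(w)=P(W>w),\qquad g(w)=e^w\Fb(w),\qquad M_n(t)=\frac1n\sum_{i=1}^ne^{tW_i}.
\]
Then $Y=e^W-1$, and $\E e^W\le2<\E e^{tW}$ for all $t>1$.
Unless all $W_i$ vanish, an event of probability $o(1)$ which we ignore, $\hatt_n=\hs_n^{-\alpha}$ is the unique solution of $M_n(t)=2$.
By the law of large numbers, $\hatt_n\to1$.
For $x>0$, define $\tau(x)$ and $d(x)$ by
\[
 \E e^{\tau(x)(W\wedge x)}=2,\qquad d(x)=\E\big[(W\wedge x)e^{\tau(x)(W\wedge x)}\big].
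\]
Then $\tau(x)\ge1$, and monotone convergence shows that $\tau(x)\to1$ as $x\to\infty$.

If $Y\in\D_\beta$ with $\beta>1$, then $\E e^{tW}<\infty$ for $t<\beta$, and thus $\E e^W=2$.
As in \citet{Mies}, the mean value theorem gives $\hatt_n-1=-(M_n(1)-2)/(\E We^W+o_P(1))$.
Hence $\hs_n-1$, suitably scaled, has the same $\beta$-stable limit as the centered sample mean of $Y$.

Now let $Y\in\D_\beta$ with $\beta\in[1,2)$, that is, $\Fb(x+h)/\Fb(x)\to e^{-\beta h}$ locally uniformly in $h$. Set
\[
 q_n=Q_n^\alpha,\qquad t_n=\tau(q_n),\qquad d_n=d(q_n),\qquad b_n=e^{t_nq_n},\qquad\rho_n=nd_n/b_n.
\]
Then $n\Fb(q_n)\to1$, and the constants \eqref{eq:norming} satisfy $c_n=t_n^{-1/\alpha}$ and $r_n\sim\alpha\rho_n$.
It thus suffices to show $\rho_n(\hatt_n-t_n)\dto-\Gamma_\beta$.

The variable $\zeta=e^{t_nW}/b_n$ satisfies $nP(\zeta>y)\to y^{-\beta}$ for $y>0$.
If $\zeta\le\epsilon<1$ and $t_n\le2$, then $\zeta\le e^{W-q_n}\le\sqrt\epsilon$.
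Karamata's theorem, applied to $e^W$, therefore gives $\limsup n\E[\zeta^2\one(\zeta\le\epsilon)]\le\frac{\beta}{2-\beta}\epsilon^{1-\beta/2}$.
It follows that $n\E[e^{\ii\lambda\zeta}-1-\ii\lambda(\zeta\wedge1)]$ converges to the characteristic exponent of $\Gamma_\beta$.
Furthermore, $\E(\zeta\wedge1)=2/b_n=o(n^{-1/2})$ because $b_n\ge e^{q_n}=n^{1/\beta+o(1)}$.
Hence $n\log\E e^{\ii\lambda\zeta}=n\E[e^{\ii\lambda\zeta}-1]+o(1)$, and we conclude that
\begin{equation}\label{eq:level}
 \frac{n}{b_n}\big(M_n(t_n)-2\big)\dto\Gamma_\beta.
\end{equation}

Next, for any $h>0$,
\[
 \frac{\rho_n}{q_n}\ge\Big(1-\frac h{q_n}\Big)n\E\big[(\zeta\wedge1)\one(W>q_n-h)\big]\longrightarrow\int_{e^{-h}}^\infty(y\wedge1)\beta y^{-\beta-1}\,dy.
\]
Since $\beta\ge1$, letting $h\to\infty$ shows that $\rho_n/q_n\to\infty$.
The average of the variables $(W_i\wedge q_n)e^{t_n(W_i\wedge q_n)}/d_n$ has mean one and variance at most $q_n/\rho_n$.
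Only $O_P(1)$ observations exceed $q_n$, and $\max_iW_i=q_n+O_P(1)$, so removing the truncation changes this average by $O_P(q_n/\rho_n)$.
Thus $M_n'(t_n)/d_n\pto1$.
As $\max_iW_i/\rho_n\pto0$, the same holds uniformly between $t_n$ and $t_n+u/\rho_n$, for any $u\in\R$.
With \eqref{eq:level}, we obtain
\[
 P\big(\rho_n(\hatt_n-t_n)\le u\big)=P\big(M_n(t_n+u/\rho_n)\ge2\big)\longrightarrow P(\Gamma_\beta+u\ge0).
\]

It remains to show $\rho_n(t_n-1)\to\infty$ for $\beta=1$, which excludes centering at $\sigma_\psi$ by convergence of types.
For those $n$ with $(t_n-1)q_n\ge1$, it follows from $\rho_n/q_n\to\infty$.
For the others, $b_n\le e^{q_n+1}$, and convexity gives $d_n(t_n-1)\ge2-\E e^{W\wedge q_n}\ge\int_{q_n}^\infty g(w)\,dw$.
By Fatou's lemma,
\[
 \rho_n(t_n-1)\ge\frac{n\Fb(q_n)}{e}\int_0^\infty\frac{g(q_n+h)}{g(q_n)}\,dh\longrightarrow\infty.
\]
This completes the proof of sufficiency. \qed

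\subsection*{Proof: Stable limits, necessity (Theorem \ref{thm:stable})}

If $W$ is constant, then so is $\hs_n$. If $W$ is bounded and not constant, then $Y\in\D_2$.
We may hence assume that $W$ is unbounded.
The following three lemmas need no further assumption on the tail, and they all concern the scale $1/\log n$.
The first shows that the fluctuations of $\hatt_n$ fall below this scale for infinitely many $n$.
By the second, $\hatt_n$ then behaves like a mean. By the third, it otherwise behaves like an extreme.

\begin{lemma}[Concentration along a subsequence]\label{lem:sub}
There are constants $\tau_n$ such that $\hatt_n-\tau_n=o_P(1/\log n)$ along a subsequence of the powers of two.
\end{lemma}

\begin{proof}
The function $g$ is bounded away from zero on compact sets, and it tends to zero because $\E e^W<\infty$.
Hence there is a sequence $x\to\infty$ along which $g(w)\ge g(x)/2$ for all $w\in[0,x]$.
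All limits are taken along this sequence.
Write $V=W\wedge x$, $\tau=\tau(x)$, $d=d(x)$ and $L=-\log\Fb(x)$. Then
\[
 d\ge\int_0^xwe^{(\tau-1)w}g(w)\,dw\ge\frac{xe^{\tau x}\Fb(x)}{2}\int_0^x\Big(1-\frac hx\Big)e^{-(\tau-1)h}\,dh,
\]
and the last integral tends to infinity by Fatou's lemma.
Splitting at $V=L/4$ gives $\E e^{2\tau V}\le e^{\tau L/2}+\one(L<4x)\,4e^{\tau x}d/L$.
Since $d\ge\E V$ is bounded away from zero,
\[
 \eta:=\frac{L^2\Fb(x)\,\E e^{2\tau V}}{d^2}\le\frac{L^2e^{-L+\tau L/2}}{d^2}+\frac{16xe^{\tau x}\Fb(x)}{d}\longrightarrow0.
\]
Let $\theta=\sqrt\eta+g(x)\to0$, and let $n$ be the power of two with $\theta\le n\Fb(x)<2\theta$.
Eventually $x\le\log n\le L$.
For $\epsilon\in(0,1)$ and $\delta=\epsilon/\log n$ we then have $\delta V\le1$, and thus
\[
 \pm\big(\E e^{(\tau\pm\delta)V}-2\big)\ge\delta d/e,\qquad\E e^{2(\tau\pm\delta)V}\le e^2\,\E e^{2\tau V}.
\]
With probability at least $1-2\theta$, no observation exceeds $x$.
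Chebyshev's inequality for the truncated sample yields
\[
 P\big(|\hatt_n-\tau|>\delta\big)\le2\theta+\frac{2e^4\,\E e^{2\tau V}}{n\delta^2d^2}\le2\theta+\frac{2e^4\eta}{\epsilon^2\theta}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{lemma}[Deterministic slope]\label{lem:slope}
Suppose that $\hatt_n-t_n=o_P(1/\log n)$ along a subsequence, for constants $t_n$.
Then there are constants $d_n>0$ such that, along this subsequence, $M_n'(\widetilde t_n)/d_n\pto1$ for all random $\widetilde t_n=t_n+o_P(1/\log n)$.
\end{lemma}

\begin{proof}
Let $W^*=\max_{i\le n}W_i$. As $\E e^W<\infty$, we have $P(W^*\le\log n)\to1$.
Hence
\begin{equation}\label{eq:flat}
 \max_{i\le n}\big|e^{(\widetilde t_n-t_n)W_i}-1\big|\pto0,
\end{equation}
and it suffices to consider $\widetilde t_n=t_n$.

Write $W_i=F^{-1}(\omega_i)$, with the quantile function $F^{-1}$ of $W$ and iid uniform $\omega_i$.
Replace the largest $\omega_i$ by an independent uniform variable $\omega^\circ$, and mark the quantities for the new sample by $\circ$.
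The new vector has the density
\[
 \sum_{j=1}^n\big(1-\max_{i\ne j}u_i\big)\le n(1-u_{(n-1)}),\qquad u\in[0,1]^n,
\]
where $u_{(n-1)}$ is the second largest coordinate.
Under the uniform law, $1-u_{(n-1)}$ is $\mathrm{Beta}(2,n-1)$, so the square of this bound has integral at most $6$.
By the Cauchy--Schwarz inequality, an event of probability $\pi$ for the original sample has probability at most $\sqrt{6\pi}$ for the new one.
In particular, $\hatt_n^\circ=t_n+o_P(1/\log n)$.

Let $W^\circ=F^{-1}(\omega^\circ)$. From $M_n^\circ(\hatt_n^\circ)=2=M_n(\hatt_n)$ and \eqref{eq:flat}, we get
\[
 \frac1n\big(e^{\hatt_n^\circ W^*}-e^{\hatt_n^\circ W^\circ}\big)=M_n(\hatt_n^\circ)-M_n(\hatt_n)=o_P(1/\log n)\,M_n'(t_n).
\]
Multiplying by $W^*$ and using \eqref{eq:flat} once more,
\[
 \tfrac1nW^*e^{t_nW^*}=o_P(1)M_n'(t_n)+O_P(\log(n)/n).
\]
Since $M_n'(t_n)\ge M_n'(0)\to\E W>0$, the largest of the terms $W_ie^{t_nW_i}$ is negligible compared to their sum.
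Lemma~\ref{lem:array}(b) completes the proof.
\end{proof}

For fixed $k\ge2$, split a sample of size $kn$ into $k$ blocks of size $n$, with corresponding quantities $M_n^{(j)}$ and $\hatt_n^{(j)}$.
As $M_{kn}$ is the average of the $M_n^{(j)}$, the root $\hatt_{kn}$ lies between the smallest and the largest $\hatt_n^{(j)}$.

\begin{lemma}[Pooling of blocks]\label{lem:min}
With probability tending to one as $n\to\infty$,
\[
 0\le\hatt_{kn}-\min_{j\le k}\hatt_n^{(j)}\le\frac{8\log k}{\log n}.
\]
\end{lemma}

\begin{proof}
Let $T$ be the minimum, attained in block $J$, and put $\ell=\frac18\log n$ and $s=\log(k)/\ell$.
Let $B_j(t)$ be the contribution to $M_n^{(j)}(t)$ of the observations with $W_i\le\ell$.
Writing $B_j(t)=B_j(0)+\int_0^tB_j'(v)\,dv$ shows that
\[
 \E\sup_{0\le t\le2}|B_j(t)-\E B_j(t)|\le n^{-1/2}(1+2\ell e^{2\ell})=o(s).
\]
Moreover, $B_j'(t)\ge B_j'(0)\pto\E W>0$ for $t\ge0$, and $T\pto1$.
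With probability tending to one, we thus have $B_j(T+s)\ge B_J(T)$ for all $j$.
The remaining terms of block $J$ grow at least by the factor $e^{s\ell}=k$ between $T$ and $T+s$. Hence
\[
 kM_{kn}(T+s)\ge kB_J(T)+k\big(2-B_J(T)\big)=2k,
\]
which means that $\hatt_{kn}\le T+s$.
\end{proof}

Now suppose that $r_n(\hs_n-c_n)$ has a nondegenerate limit.
Consistency forces $r_n\to\infty$ and $c_n\to1$. With $t_n=c_n^{-\alpha}$, the delta method gives
\begin{equation}\label{eq:U}
 r_n(\hatt_n-t_n)\dto U
\end{equation}
for a nondegenerate $U$. Let $U_1,U_2,\ldots$ be independent copies of $U$.
We repeatedly use convergence of types \citep[VIII.2]{Feller}: if $\xi_n$ and $A_n\xi_n+B_n$, $A_n>0$, both have nondegenerate weak limits, then $A_n$ converges in $(0,\infty)$ and $B_n$ converges in $\R$.

Call a subsequence \emph{fast} if $r_n/\log n\to\infty$ along it.
Since $U$ is nondegenerate, the subsequence of Lemma~\ref{lem:sub} is fast.

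\medskip\noindent\emph{Step 1: The limit is stable.}
Along any fast subsequence, Lemma~\ref{lem:slope} and the mean value theorem yield $2-M_n(t_n)=(\hatt_n-t_n)d_n(1+o_P(1))$. With $b_n=nd_n/r_n$, this gives
\begin{equation}\label{eq:sum}
 \frac1{b_n}\sum_{i=1}^n\big(e^{t_nW_i}-2\big)\dto-U.
\end{equation}
Applying the lemma to each of $k$ blocks, we also find
\[
 0=\sum_{j=1}^k\big[M_n^{(j)}(\hatt_{kn})-2\big]=d_n\sum_{j=1}^k\big(\hatt_{kn}-\hatt_n^{(j)}\big)(1+o_P(1)),
\]
and therefore, along any fast subsequence,
\begin{equation}\label{eq:mean}
 r_n(\hatt_{kn}-t_n)\dto\frac{U_1+\cdots+U_k}{k}.
\end{equation}
Comparison with \eqref{eq:U} at sample size $kn$ shows that the right side has the same type as $U$, for every $k$.
Thus $U$ is stable, with some index $\beta\in(0,2]$.

\medskip\noindent\emph{Step 2: The case $\beta=2$.}
After adjusting $r_n$ and $t_n$, we may assume $U\sim\mathcal N(0,1)$.
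By \eqref{eq:mean} with $k=2$, along every fast subsequence,
\begin{equation}\label{eq:double}
 r_{2n}/r_n\to\sqrt2,\qquad r_n(t_{2n}-t_n)\to0.
\end{equation}
Hence there is a $K$ such that $n\ge K$ and $r_n/\log n\ge K$ together imply $r_{2n}/\log(2n)\ge\frac43r_n/\log n$.
Otherwise, the counterexamples for $K=1,2,\ldots$ would contain a fast subsequence violating \eqref{eq:double}.
Some power of two satisfies both premises, by Lemma~\ref{lem:sub}. By induction, the sequence of all powers of two is fast.
Along this sequence, $t_n\to1$ and \eqref{eq:double} give
\[
 r_n|t_n-1|\le\sum_{j\ge0}\big(\tfrac34\big)^j\,r_{2^jn}\,|t_{2^{j+1}n}-t_{2^jn}|\longrightarrow0.
\]
So along the powers of two, \eqref{eq:U} and hence \eqref{eq:sum} hold with $t_n=1$.
In terms of the characteristic function $\varphi$ of $Y-1$, this says that $n\log\varphi(\lambda/b_n)\to-\lambda^2/2$ locally uniformly.
For an arbitrary integer $m$, take the power of two with $n\le m<2n$ and put $a_m=b_n\sqrt{m/n}$.
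Then $m\log\varphi(\lambda/a_m)\to-\lambda^2/2$, and thus $Y\in\D_2$.

\medskip\noindent\emph{Step 3: The case $\beta<2$.}
If sums of $n$ iid terms $\zeta_{n,i}$ converge weakly, then $\zeta_{n,1}\pto0$, and the tails $nP(\pm\zeta_{n,1}>y)$ converge to those of the L\'evy measure of the limit at all continuity points $y>0$ \citep[Ch.~15]{Kallenberg}.
We apply this to \eqref{eq:sum}.
As $W$ is not constant, $b_n\to\infty$.
The terms are at least $-1/b_n$, so the L\'evy measure of $-U$ is concentrated on $(0,\infty)$, with tail $cy^{-\beta}$ for some $c>0$.
Consequently $P(-U>y)\sim cy^{-\beta}$. Moreover, with $x_n=\log(b_n)/t_n$ and along every fast subsequence,
\begin{equation}\label{eq:tail}
 n\Fb(x_n+h)\to ce^{-\beta h}\qquad\text{locally uniformly in }h\in\R.
\end{equation}

We claim that the full sequence is fast.
Suppose instead that $r_n\le K\log n$ along a subsequence.
For each $k$, Lemma~\ref{lem:min} shows that $r_n(\hatt_{kn}-t_n)$ converges along a further subsequence, jointly with the normalized block estimators, to a variable $T_k$ with
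\[
 0\le T_k-\min(U_1,\ldots,U_k)\le8K\log k.
\]
As $k\to\infty$, it follows that $-(ck)^{-1/\beta}T_k\dto\xi$, where $\xi$ has the Fr\'echet distribution $P(\xi\le y)=\exp(-y^{-\beta})$, $y>0$.
In particular, $T_k$ is nondegenerate for large $k$, and then it has the same type as $U$ by \eqref{eq:U}.
A second application of convergence of types shows that $\xi$ has the type of $-U$, and so it is $\beta$-stable.
For independent copies of $\xi$ and some $b\in\R$, we obtain
\[
 \xi_1+\xi_2\overset d=2^{1/\beta}\xi+b\overset d=\max(\xi_1,\xi_2)+b.
\]
Comparing the left endpoints of the supports gives $b=0$.
This is impossible because $\xi_1+\xi_2>\max(\xi_1,\xi_2)$ almost surely, and the claim is proved.

Hence \eqref{eq:tail} holds along all integers.
This implies $x_n\to\infty$ and $x_{n+1}-x_n\to0$, and therefore $\Fb(x+h)/\Fb(x)\to e^{-\beta h}$ as $x\to\infty$.
Thus $Y\in\D_\beta$, and $\beta\ge1$ since $\E Y<\infty$. \qed

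\subsection*{Proof: Inverse Gaussian example (Proposition \ref{prop:IG})}

We use the notation of the sufficiency proof, and abbreviate $q=q_n$, $\delta=t_n-1$ and $z=\delta q$.
Here $g(w)\sim cw^{-3/2}$, and thus $q\sim\log n$.
The definition of $t_n$ reads $t_n\int_0^qe^{\delta w}g(w)\,dw=1$, while $\int_0^\infty g(w)\,dw=\E Y$. Hence
\begin{equation}\label{eq:gap}
 \int_0^q(e^{\delta w}-1)g(w)\,dw\longrightarrow\gamma:=1-\E Y>0.
\end{equation}
By dominated convergence, this requires $z\to\infty$.
The substitution $w=q-s/\delta$ then shows that
\[
 \int_{q/2}^qe^{\delta w}g(w)\,dw\sim\frac1q\int_{q/2}^qwe^{\delta w}g(w)\,dw\sim\frac{e^zg(q)}{\delta}\sim\frac{ce^z}{z\sqrt q}.
\]
The left side is at most one, so $e^{z/2}=o(\sqrt q)$.
On $[0,q/2]$, both $e^{\delta w}-1$ and $we^{\delta w}/q$ are bounded by $2we^{z/2}/q$, whose integral against $g$ over this interval is $O(e^{z/2}/\sqrt q)=o(1)$.
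Thus \eqref{eq:gap} gives $e^zg(q)/\delta\to\gamma$, and in particular $z\sim\frac12\log q$.
Furthermore,
\[
 d_n=\int_0^q(1+t_nw)e^{\delta w}g(w)\,dw\sim\gamma q,\qquad\frac{b_n}{n}\sim e^zg(q)\sim\gamma\delta.
\]
We conclude that $r_n\sim q/\delta\sim2q^2/\log q$ and $1-c_n\sim\delta\sim\log(q)/(2q)$.
Both claims now follow from Theorem~\ref{thm:stable}. \qed

\subsection*{Proof: Arbitrarily slow convergence (Theorem \ref{thm:slow})}

Let $\omega$ be uniform on $(0,1)$.
We construct bounded functions $0=X^{(0)}\le X^{(1)}\le\ldots$ of $\omega$, integers $1=n_0<n_1<\ldots$, and nondegenerate closed intervals $[0,1]=I_0\supset I_1\supset\ldots$, such that $\|X^{(k)}\|_\psi$ is the left endpoint of $I_k$.

In step $k$, take $2^k$ disjoint nondegenerate closed intervals in the interior of $I_{k-1}$.
Choose $n_k>n_{k-1}$ so large that their closed $k\epsilon_{n_k}$-neighborhoods are still disjoint.
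For a sample from $X^{(k-1)}$, one of these intervals, which we call $I_k$, satisfies
\[
 P\big(\operatorname{dist}(\widetilde\sigma_{n_k},I_k)\le k\epsilon_{n_k}\big)\le2^{-k}.
\]
Let $p_k=2^{-k}/n_k$ and $X^{(k)}=X^{(k-1)}+x\,\one(\omega<p_k)$.
The norm of this variable is continuous and unbounded in $x\ge0$, so we can choose $x$ such that it equals the left endpoint of $I_k$.

Let $X=\lim_kX^{(k)}$. By monotone convergence, $\|X\|_\psi=\lim_k\|X^{(k)}\|_\psi$, and this number belongs to every $I_k$.
Since $X=X^{(k-1)}$ unless $\omega<p_k$, samples of size $n_k$ from these two distributions can be coupled to agree with probability at least $1-2^{-k}$.
For a sample from $X$, we get
\[
 P\Big(\big|\widetilde\sigma_{n_k}-\|X\|_\psi\big|\le k\epsilon_{n_k}\Big)\le2^{1-k},
\]
and the Borel--Cantelli lemma completes the proof. \qed

\end{document}
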